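# A Short Proof of the Convergence Rate of the (1,λ)–EA with Gradient-Scaled Steps on Smooth Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

An evolutionary algorithm that always discards its parent may get worse from one generation to the next. Rudolph (1997) showed that the $(1,\lambda)$–EA nevertheless converges geometrically fast, in mean and with probability 1, on $(K,Q)$–strongly convex functions. His setting has $\lambda\ge 2$ offspring, mutations uniform on a sphere, and a prescribed step length proportional to the norm of the gradient. This note gives a short, self-contained proof in the same setting. It differs from the original in three respects. First, it needs no martingale theory. Second, it computes no probability density. Third, it improves the bound on the rate from $1-M^2/Q^2$ to $1-M^2/Q$, where $M$ is the expected maximum of $\lambda$ projections of random unit vectors. The individual steps are classical, and the contribution is to show that they suffice. Rudolph's general convergence condition and his limit theorem for large dimension are reproved separately.

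## 1 Introduction

The $(1,\lambda)$–EA is one of the simplest evolutionary algorithms (EAs). A parent produces $\lambda$ random offspring and is replaced by the best of them, even if all of them are worse than the parent. Its convergence therefore cannot be deduced from monotonicity, as it can for the elitist random search studied by Rappl (1989).

Rudolph (1997) proved that this algorithm converges geometrically fast on $(K,Q)$–strongly convex functions on $\mathbb R^n$ if $n,\lambda\ge2$, the mutation directions are uniform on the sphere, and the step length is a suitable multiple of the gradient norm. This central result is inequality (12) of his paper combined with his Theorems 1 and 2. The proof uses the supermartingale convergence theorem, two gradient characterizations of strong convexity, a gradient bound obtained through the distance to the optimum, the Beta density of a projected unit vector, and the density of an order statistic. It is the only earlier proof of this theorem that I know.

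The closest related analyses concern elitist methods. Stich, Müller, and Gärtner (2013) obtained geometric convergence in mean for random line search. They combined a quadratic upper bound on the objective function with the gradient inequality of Polyak (1963), a pattern that Karimi, Nutini, and Schmidt (2016) applied to many other methods. Bergou, Gorbunov, and Richtárik (2020) analyzed a three-point random search, for which El Bakkali El Kadi and Saadi (2025) proved almost sure geometric convergence with suitable step sizes. A different line of work treats evolution strategies that adapt their own step size (see Morinaga et al. 2022; Gissler 2026). That harder problem is not addressed here.

The proof below follows Polyak's pattern and saves work in three places. First, selection enters only through the definition of a constant $M$, whose positivity follows because a maximum exceeds its first entry on average. No density, moment formula, or line search estimate is needed. Second, one completed square replaces the detour through the distance to the optimum, which had cost a factor $Q$. Third, a geometric series gives both modes of convergence at once. None of these devices is new. In particular, it is known that geometric decay of expectations passes to trajectories (see, e.g., Tarłowski 2024).

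Section 2 reproves Rudolph's general convergence condition. Section 3 contains the whole proof of the main result, Theorem 3, and uses only the notation of section 2. Section 4 treats the constant $M$ for large dimension, and section 5 records some extensions.

## 2 A Sufficient Convergence Condition

Let $f:\mathbb R^n\to\mathbb R$ have the minimum value $f^*$, and let $(X_k:k\ge0)$ be the populations generated by an EA. Write $Z_k\ge 0$ for the best objective function value in $X_k$ minus $f^*$, and write $\mathsf E_k$ for the conditional expectation given $X_0,\dots,X_k$.

**DEFINITION 1**
The EA *converges in mean* if $\mathsf E[Z_k]\to0$, and *with probability 1* (w.p.1) if $\mathsf P\{Z_k\to0\}=1$. □

The next statement is Rudolph's Theorem 1. It can be obtained from the maximal inequality of Ville (1939) in place of the supermartingale convergence theorem, as Neri, Pischke, and Powell (2025) do in greater generality. The usual first-passage argument for that inequality is written out, so that nothing has to be quoted.

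**THEOREM 1**
Suppose that $\mathsf E[Z_0]<\infty$ and $\mathsf E_k[Z_{k+1}]\le c_kZ_k$ a.s. for all $k\ge 0$, with constants $c_k\in[0,1]$ such that $c_0c_1\cdots c_k\to0$. Then the EA converges in mean and w.p.1.

PROOF:
Taking expectations gives $\mathsf E[Z_k]\le c_0\cdots c_{k-1}\mathsf E[Z_0]\to0$.

Fix $\epsilon>0$ and $m\ge 0$. For $k\ge m$ let $I_k$ be the indicator of the event that none of $Z_m,\dots,Z_{k-1}$ exceeds $\epsilon$, so that $I_m=1$. Then $I_k-I_{k+1}$ indicates that the first excess occurs at time $k$. Since $I_{k+1}$ is determined by $X_0,\dots,X_k$ and $c_k\le1$,

$$\epsilon\,\mathsf E[I_k-I_{k+1}]\;\le\;\mathsf E[Z_kI_k]-\mathsf E[Z_kI_{k+1}]\;\le\;\mathsf E[Z_kI_k]-\mathsf E[Z_{k+1}I_{k+1}].$$

Summing over $k\ge m$ yields $\epsilon\,\mathsf P\{\sup_{k\ge m}Z_k>\epsilon\}\le\mathsf E[Z_m]$. Letting $m\to\infty$ shows that $\limsup_k Z_k\le\epsilon$ a.s. Now let $\epsilon$ run through $1,1/2,1/3,\dots$ □

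## 3 Convergence Rates for Strongly Convex Functions

**DEFINITION 2**
Let $c\in(0,1)$. The EA *converges geometrically fast with rate at most $c$*, in mean or w.p.1, if $q^kZ_k\to0$ in that sense for every $q\in(1,1/c)$. □

With a constant contraction factor, Theorem 1 is not needed. The following statement contains Rudolph's Theorem 2.

**THEOREM 2**
If $\mathsf E[Z_0]<\infty$ and $\mathsf E[Z_{k+1}]\le c\,\mathsf E[Z_k]$ for some $c\in(0,1)$ and all $k\ge0$, then the EA converges geometrically fast with rate at most $c$, in mean and w.p.1.

PROOF:
For $1<q<1/c$,

$$\mathsf E\Big[\sum_{k\ge0}q^kZ_k\Big]=\sum_{k\ge0}\mathsf E[q^kZ_k]\le\frac{\mathsf E[Z_0]}{1-qc}<\infty .$$

Thus the second series converges and the first converges a.s. The terms of both tend to zero. □

**DEFINITION 3**
Let $K>0$, $Q\ge1$, and $L=KQ$. A function $f:\mathbb R^n\to\mathbb R$ is *$(K,Q)$–strongly convex* if, for all $x,h\in\mathbb R^n$ and $\theta\in[0,1]$,

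$$\frac K2\,\theta(1-\theta)\|h\|^2\le\theta f(x+h)+(1-\theta)f(x)-f(x+\theta h)\le\frac L2\,\theta(1-\theta)\|h\|^2. \tag{1}$$

□

Let $f$ be differentiable and satisfy (1). Dividing (1) by $\theta$ and letting $\theta\downarrow0$ gives

$$\frac K2\|h\|^2\;\le\; f(x+h)-f(x)-\nabla f(x)'h\;\le\;\frac L2\|h\|^2. \tag{2}$$

In particular, $f$ tends to $+\infty$ at infinity and so has a minimum point $x^*$.

To describe the algorithm, let $U_1,\dots,U_\lambda$ be independent and uniform on the unit sphere of $\mathbb R^n$. For a unit vector $e$ put

$$B_i=e'U_i,\qquad M=\mathsf E\big[\max_i B_i\big].$$

By rotational invariance $M$ does not depend on $e$. It is Rudolph's constant $M_\lambda$. In generation $k$ the $(1,\lambda)$–EA draws fresh vectors $U_1,\dots,U_\lambda$, independently of the past. The new parent $X_{k+1}$ is the best of the offspring $X_k+r_kU_i$, with ties broken by index. The step length is Rudolph's:

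$$r_k=M\,\|\nabla f(X_k)\|/L. \tag{3}$$

**THEOREM 3**
Let $n\ge2$ and $\lambda\ge2$, and let $f:\mathbb R^n\to\mathbb R$ be differentiable and $(K,Q)$–strongly convex. Then $0<M<1$, and the $(1,\lambda)$–EA with step length (3) satisfies

$$\mathsf E_k[Z_{k+1}]\le c\,Z_k\quad\text{a.s.},\qquad\text{where}\quad c=1-\frac{M^2}{Q}\le1-\frac{M^2}{Q^2}. \tag{4}$$

If $\mathsf E[Z_0]<\infty$, for instance if $X_0$ is fixed, the algorithm converges geometrically fast with rate at most $c$, in mean and w.p.1.

PROOF:
One has $\max_iB_i\ge B_1$, strictly on the event $\{B_1<0<B_2\}$ of probability $1/4$. Hence $M>\mathsf E[B_1]=0$. Also $M<1$, because $B_i<1$ unless $U_i=e$. Thus $c\in(0,1)$.

Put $g=\nabla f(X_k)$. Apply the upper bound in (2) to each offspring and take the minimum. Since $\mathsf E_k[\min_i g'U_i]=-M\|g\|$ by the definition of $M$,

$$\mathsf E_k[Z_{k+1}]\;\le\; Z_k-r_kM\|g\|+\frac L2r_k^2\;=\;Z_k-\frac{M^2}{Q}\cdot\frac{\|g\|^2}{2K}. \tag{5}$$

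The lower bound in (2) with $h=x^*-X_k$ gives

$$Z_k\;\le\;-g'h-\frac K2\|h\|^2\;=\;\frac{\|g\|^2-\|g+Kh\|^2}{2K}\;\le\;\frac{\|g\|^2}{2K}. \tag{6}$$

Inserting (6) into (5) proves (4). Take expectations and apply Theorem 2. □

Inequality (6) is Polyak's. Geometrically, (2) places $f$ between two paraboloids that touch it at the parent, and the lower one descends $Q$ times as far as the upper one. On average, selection gains at least the fraction $M^2$ of the upper descent. It therefore gains at least the fraction $M^2/Q$ of the remaining error.

Two remarks show that little is lost. First, differentiability already follows from (1). A finite convex function on $\mathbb R^n$ has at each $x$ a subgradient $g$, that is, $f(x+h)\ge f(x)+g'h$ for all $h$ (Rockafellar 1970, Theorem 23.4). Use this for $h$ and $-h$, and then (1) at the midpoint of $x-h$ and $x+h$:

$$0\le f(x+h)-f(x)-g'h\le f(x+h)+f(x-h)-2f(x)\le L\|h\|^2 .$$

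So $f$ is differentiable at $x$ with gradient $g$.

Second, the function $f(x)=K\|x\|^2/2$ satisfies (1) for every $Q\ge1$. For this function $r_k=M\|X_k\|/Q$, and expanding $\|X_k+r_kU_i\|^2$ gives exactly

$$\mathsf E_k[Z_{k+1}]=\Big(1-\frac{2M^2}{Q}+\frac{M^2}{Q^2}\Big)Z_k .$$

Hence (4) is an equality for $Q=1$. For every $Q$, the guaranteed gain $M^2/Q$ is within a factor 2 of the best that holds over the whole class under rule (3).

## 4 Asymptotics

Densities can also be avoided when $n$ is large. Write $M_{\lambda,n}$ for $M$, let $Y_1,\dots,Y_\lambda$ be independent standard normal variables, and put $C_\lambda=\mathsf E[\max_iY_i]$. The usual Gaussian representation of the uniform distribution on the sphere gives Rudolph's Theorem 4 together with an error bound.

**THEOREM 4**
For fixed $\lambda$, the variable $\sqrt n\,\max_iB_i$ converges in distribution to $\max_iY_i$ as $n\to\infty$. Moreover, $|\sqrt n\,M_{\lambda,n}-C_\lambda|\le\sqrt{2\lambda/n}$ for all $n\ge2$.

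PROOF:
Take independent standard normal vectors $G_i$ in $\mathbb R^n$ and set $R_i=\|G_i\|$, $U_i=G_i/R_i$, and $Y_i=e'G_i=R_iB_i$. Then $U_i$ is uniform on the sphere and independent of $R_i$. By symmetry $\mathsf E[B_i^2]=1/n$, and

$$\mathsf E[(\sqrt n-R_i)^2]\le\mathsf E[(n-R_i^2)^2]/n=2 .$$

Therefore $\mathsf E[(\sqrt nB_i-Y_i)^2]\le2/n$, and

$$\mathsf E\Big[\big(\sqrt n\max_iB_i-\max_iY_i\big)^2\Big]\le\sum_{i=1}^\lambda\mathsf E[(\sqrt nB_i-Y_i)^2]\le\frac{2\lambda}{n}.$$

Both claims follow. □

For fixed $\lambda\ge2$, the bound (4) thus has $1-c\sim C_\lambda^2/(nQ)$ as $n\to\infty$. Rudolph's approximation for fixed $n$ and large $\lambda$ plays no part in the convergence theorem and is not revisited.

## 5 Conclusions

Rudolph's convergence rate theorem follows from the two tangent bounds (2), one completed square, and a geometric series. Under the hypotheses of Theorem 3, the same argument gives the extensions mentioned at the end of his paper.

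First, the step length need not be exact. Suppose that (3) is multiplied by a factor $s_k$ that is determined by the past and satisfies $|s_k-1|\le\eta<1$. The gain in (5) is then multiplied by $1-(s_k-1)^2$, so the rate is at most $1-(1-\eta^2)M^2/Q$.

Second, Markov's inequality and the series in Theorem 2 give $\sum_k\mathsf P\{q^kZ_k>\epsilon\}<\infty$ for all $\epsilon>0$ and $q\in(1,1/c)$. The convergence is therefore complete in the sense of Hsu and Robbins (1947).

Third, consider a $(\mu,\lambda)$–EA in which each parent $x$ produces $m=\lambda/\mu\ge2$ offspring by mutation alone, with step length $M_{m,n}\|\nabla f(x)\|/L$. The best new parent is at least as good as every offspring of the best old parent. Hence (4) holds with $M_{m,n}$ in place of $M$.

As in the original theorem, all of these rates presuppose exact or approximate knowledge of $\|\nabla f(X_k)\|/L$. No claim is made about self-adaptive step lengths.
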